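\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage{natbib}

\newcommand{\mT}{\mathcal{T}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mJ}{\mathcal{J}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{{\bf\Large Multiplicity Corrections for Controlling Both Familywise Error Rates When Combining Sequential Tests of Nested or Closed Hypotheses}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nested hypotheses and closed families can be tested with no multiplicity correction if only the type~I familywise error rate (FWER) is controlled. We ask what correction is needed to control the type~II FWER as well. Each hypothesis has a terminating sequential test with error probabilities at most $\alpha/a$ and $\beta/b$. A nonrandomized rule must turn their verdicts into decisions on all the hypotheses, with FWERs at most $\alpha$ and $\beta$ under arbitrary dependence. For $k$ nested hypotheses we show that binary search trees form an essentially complete class, and that integers $a,b$ suffice if and only if $\binom{a+b}{a}>k$. For the closure of $m$ logically independent hypotheses with indifference zones, the least $b$ is $\{1+(a-1)^{a-1}/a^a\}^m$, up to factors polynomial in $m$. Without indifference zones, and for fixed $a$ and $\alpha\le\beta$, it falls to $\exp(m^{1/\fl{a}+o(1)})$.
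\end{abstract}

\section{Introduction and background}\label{sec:intro}

One attraction of sequential sampling is that both kinds of error can be held at prescribed levels. For $k$ data streams, \citet{BS14} control the type~I and II familywise error rates (FWERs) at levels $\alpha$ and $\beta$ from marginal error bounds alone. Their most stringent critical values correspond to the levels $\alpha/k$ and $\beta/k$. Logical structure can make such corrections unnecessary. From their rejection principle, \citet{BS16} derive sequential procedures for testing in order and for closed testing in which every test is run at level $\alpha$. These procedures control only the type~I FWER, however, and for control of both rates in their dose finding example the authors point back to the procedure that ignores the structure. This leaves a question between the two halves of their paper: \emph{how much of the benefit of ordering or closure survives when both FWERs must be controlled?}

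We answer it for nonrandomized rules that combine the verdicts of terminating tests, run at levels $\alpha/a$ and $\beta/b$, and that must be valid under every dependence among the tests.
\begin{enumerate}[(i)]
\item For $k$ nested hypotheses, every rule with worst-case FWERs below 1 is matched or improved by a single binary search tree, in both worst-case FWERs and for every configuration of true and false hypotheses (Theorem~\ref{thm:tree}). Hence integer divisors $a,b$ suffice exactly when $\binom{a+b}{a}>k$. Testing in order is the extreme case $(a,b)=(1,k)$, and the best common divisor is asymptotic to $\frac12\log_2k$.
\item For the closure of $m$ logically independent hypotheses with indifference zones, the least $b$ for a given $a\ge1$ is $\{1+(a-1)^{a-1}/a^a\}^m$, up to polynomial factors (Theorem~\ref{thm:ind}). Thus halving the local type~I level reduces the type~II divisor from about $2^m$ to about $1.25^m$.
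\item Without indifference zones, and for fixed $a$ and $\alpha\le\beta$, the least $b$ satisfies $\log b=m^{1/\fl a+o(1)}$ (Theorem~\ref{thm:exh}). The exponent jumps at every integer $a\ge2$.
\end{enumerate}

Earlier work is reviewed in the next two paragraphs. Section~\ref{sec:frame} sets up the problem and proves a necessary condition for control of both FWERs. Section~\ref{sec:apps} treats nested hypotheses and then closed families. Section~\ref{sec:ex} illustrates the results, and Section~\ref{sec:disc} discusses their scope.

The use of logical relations for type~I control goes back to \citet{Marcus76} and \citet{Shaffer86}; see also \citet{Rosenbaum08} and \citet{Goeman10}, and \citet{Bartroff10} for sequential data. Sequential control of both FWERs was introduced by \citet{De12}. Prior information on the configuration of true hypotheses is exploited for both rates by \citet{Song17} and \citet{Xing26}, who work with independent streams and specified likelihoods. \citet{Tamhane06} compute the power of a stepwise test for the maximum safe dose. We know of no earlier determination of the trade-off between the two corrections for structured hypotheses under arbitrary dependence.

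The closest mathematical work lies outside statistics. When the two kinds of error are pooled, our divisor is an analogue of the critical fractional block sensitivity of \citet{Anshu20}, who show that quantity to be equivalent, up to constant factors, to the classical adversary bound of query complexity \citep{Laplante08}. For ordered search the adversary bound is known to have logarithmic order \citep{Ambainis17}, whereas (i) is exact and separates the two errors. The threshold $\binom{a+b}{a}$ was found by \citet{Damasdi20} for covers of a Young diagram by rectangles. Their covers give a special case of the condition \eqref{interlace} that we extract from an arbitrary rule. The base of the exponential in (ii) is the one obtained by \citet{Esmer22} for approximate exhaustive search. There each target needs one set of suitable size. Here it needs a fractional cover, and the lower bound must hold for all rules. We know of no counterpart of (iii).

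\section{Combining sequential tests with control of both FWERs}\label{sec:frame}

For $j=1,\ldots,k$, let $H^{(j)}$ and $G^{(j)}$ be disjoint subsets of a parameter space $\Theta$. We call $H^{(j)}$ \emph{true} if $\theta\in H^{(j)}$, \emph{false} if $\theta\in G^{(j)}$, and \emph{indifferent} otherwise. A \emph{state} is a pair $\sigma=(\mT,\mF)$ formed by the index sets of the true and the false hypotheses at some $\theta\in\Theta$. The type~I FWER is the probability of rejecting a true hypothesis, and the type~II FWER is the probability of accepting a false one.

Fix $\alpha,\beta\in(0,1)$ and real \emph{divisors} $a,b\ge1$. Each hypothesis has a sequential test, based on its own data stream, which stops with probability one. Its \emph{verdict} $Y_j$ is 1 for rejection and 0 for acceptance. All that is assumed about $Y=(Y_1,\ldots,Y_k)$ is that, in state $(\mT,\mF)$,
\begin{equation}\label{marg}
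P(Y_j=1)\le\alpha/a\quad(j\in\mT),\qquad P(Y_j=0)\le\beta/b\quad(j\in\mF).
\end{equation}
A \emph{rule} maps each $y\in\{0,1\}^k$ to a decision, accept or reject, on every hypothesis. Rules are nonrandomized unless we say otherwise. The \emph{worst-case} FWERs of a rule in a state are the suprema of its FWERs over all laws of $Y$ satisfying \eqref{marg}. The rule is \emph{valid} at $(a,b)$ if these are at most $\alpha$ and $\beta$ in every state, and $(a,b)$ is \emph{attainable} if some rule is valid at $(a,b)$.

Lower bounds for rules also apply to procedures that watch each test statistic until it first leaves an outer continuation region, provided that validity is claimed for all statistics obeying the marginal bounds. Indeed, any law satisfying \eqref{marg} is realized by statistics that jump to an outer boundary at the first observation. Such statistics also obey the weaker bounds attached to any inner boundaries, and on them the procedure acts as a rule. The procedure of \citet{BS14} is of this kind, with $a=b=k$.

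Our upper bounds use Markov's inequality. Given a state and weights $w_j\ge0$, let $S(y)=\sum_{j\in\mT}w_jy_j+\sum_{j\in\mF}w_j(1-y_j)$ be the total weight of the wrong verdicts. Then
\begin{equation}\label{markov}
P(S(Y)\ge1)\le\frac\alpha a\sum_{j\in\mT}w_j+\frac\beta b\sum_{j\in\mF}w_j.
\end{equation}

Our lower bounds use verdicts that can be explained either by false rejections or by false acceptances. Call $(\sigma,y,\sigma')$, with $\sigma=(\mT,\mF)$ and $\sigma'=(\mT',\mF')$, a \emph{conflict} if
$$\mT\cap\mF'\ne\varnothing,\qquad y_j=1\ \text{ for all }j\in\mF,\qquad y_j=0\ \text{ for all }j\in\mT'.$$
For a finite measure $\Lambda$ on conflicts, with total mass $|\Lambda|$, define
\begin{align*}
c_I(\Lambda)&=\sum_{(\mT,\mF)}\ \max_{j\in\mT}\ \Lambda\{\sigma=(\mT,\mF),\ y_j=1\},\\
c_{II}(\Lambda)&=\sum_{(\mT',\mF')}\ \max_{j\in\mF'}\ \Lambda\{\sigma'=(\mT',\mF'),\ y_j=0\},
\end{align*}
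where an empty maximum is 0. The next lemma is an adversary argument of the kind used in query complexity, with separate accounting for the two errors.

\begin{lemma}\label{lem:conf}
If $(a,b)$ is attainable, then every finite measure $\Lambda$ on conflicts satisfies
\begin{equation}\label{conf}
|\Lambda|\le a\,c_I(\Lambda)+b\,c_{II}(\Lambda).
\end{equation}
If $\alpha+\beta<1$ and a randomized rule is valid at $(a,b)$, then \eqref{conf} holds with its left side multiplied by $1-\max(\alpha,\beta)$.
\end{lemma}

\begin{proof}
Take a valid rule, randomized or not. Let $f_\sigma(y)$ and $g_\sigma(y)$ be its probabilities of a type~I and a type~II error in state $\sigma$ when $Y=y$. On a conflict, the decision on a hypothesis in $\mT\cap\mF'$ is wrong in one of the two states, so $f_\sigma(y)+g_{\sigma'}(y)\ge1$.

Fix $\sigma$ and let $c$ be its term in $c_I(\Lambda)$. Restrict $\Lambda$ to conflicts with first state $\sigma$ and $f_\sigma(y)>\alpha$. Let $Q$ be the resulting measure on $y$, and $M$ its mass. We claim that $\int f_\sigma\,dQ\le ac$, and may assume that $M>0$. Let $y^0$ have no wrong verdicts in $\sigma$. If $0\le\lambda\le1/M$ and $\lambda c\le\alpha/a$, the law $\lambda Q+(1-\lambda M)\delta_{y^0}$ satisfies \eqref{marg}, and therefore $\lambda\int f_\sigma\,dQ\le\alpha$. Since $\int f_\sigma\,dQ>\alpha M$, the choice $\lambda=1/M$ cannot be allowed, which means that $c/M>\alpha/a$. Hence $\lambda=\alpha/(ac)$ is allowed, and it gives the claim.

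Sum over $\sigma$ and add the corresponding inequality for type~II errors to get
$$\int\Big[f_\sigma(y)\ind\{f_\sigma(y)>\alpha\}+g_{\sigma'}(y)\ind\{g_{\sigma'}(y)>\beta\}\Big]\,d\Lambda\le a\,c_I(\Lambda)+b\,c_{II}(\Lambda).$$
For a nonrandomized rule the integrand is at least 1. For a randomized rule with $\alpha+\beta<1$, at most one indicator vanishes, so the integrand is at least $1-\max(\alpha,\beta)$.
\end{proof}

For example, suppose that every assignment of ``true'' and ``false'' is possible. For each $j$, give unit mass to the conflict in which $\sigma$ has all hypotheses true, $\sigma'$ has only $H^{(j)}$ false, and $y$ rejects only $H^{(j)}$. Then $|\Lambda|=k$, $c_I=1$ and $c_{II}=0$, so $a\ge k$. By symmetry $b\ge k$. Any saving over the Bonferroni divisors must therefore come from structure.

\section{Applications to structured hypotheses}\label{sec:apps}

\subsection{Nested hypotheses}\label{sec:nest}

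Suppose that $H^{(1)}\subseteq\cdots\subseteq H^{(k)}$ and $G^{(1)}\supseteq\cdots\supseteq G^{(k)}$. With intervals denoting sets of integers, every state has $\mF=[1,x']$ and $\mT=(x,k]$ for some $0\le x'\le x\le k$. When $x'=x$ we speak of \emph{state $x$}. We assume that the states $0,\ldots,k$ all occur. States with indifferent hypotheses may or may not occur.

A \emph{search tree} on $[l,r]$ is a single leaf if $l=r$. Otherwise it consists of a root $j\in(l,r]$, a left search tree on $[l,j-1]$, and a right search tree on $[j,r]$. A search tree on $[0,k]$ defines a sequential procedure. Start with $[l,r]=[0,k]$. At each stage the active hypotheses are those indexed by $(l,r]$, and the stage runs as follows.
\begin{enumerate}
\item Let $j$ be the root of the current tree. Sample stream $j$ until its test stops.
\item If $Y_j=0$, accept $H^{(j)},\ldots,H^{(r)}$ and pass to the left subtree. If $Y_j=1$, reject $H^{(l+1)},\ldots,H^{(j)}$ and pass to the right subtree.
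\item Stop if the new tree is a leaf, and otherwise begin the next stage.
\end{enumerate}
The other active streams may be sampled in parallel, which does not affect the decisions.

Let $L(x)$ and $R(x)$ count the left and right steps on the path to the leaf $x$. When $\mT=(x,k]$, a type~I error means that the procedure ends to the right of $x$. It must then leave the path to $x$ at one of the $L(x)$ nodes where that path turns left. Such a node $j$ has $j>x$, so its verdict $Y_j=1$ is a false rejection. This and the symmetric argument show that, when $\mF=[1,x']$ and $\mT=(x,k]$,
\begin{equation}\label{treebound}
\text{FWER}_I\le L(x)\,\alpha/a,\qquad \text{FWER}_{II}\le R(x')\,\beta/b.
\end{equation}

A tree may ignore most of the verdicts, and one might hope to do better by letting them outvote one another, as isotonic regression would. In the worst case this never helps.

\begin{theorem}\label{thm:tree}
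For nested hypotheses, let $D$ be any rule whose worst-case FWERs are less than 1 in every state. Then there is a search tree whose worst-case type~I and type~II FWERs are no greater than those of $D$ in every state.
\end{theorem}

\begin{proof}
Let $e_I(x)$ and $e_{II}(x)$ be the worst-case FWERs of $D$ in state $x$. A law allowed in state $x$ or state $x'$ is also allowed in a state with $\mF=[1,x']$ and $\mT=(x,k]$, so the worst-case FWERs of $D$ there are at least $e_I(x)$ and $e_{II}(x')$. By \eqref{treebound} it suffices to find a tree with
\begin{equation}\label{goal}
L(x)\,\alpha/a\le e_I(x),\qquad R(x)\,\beta/b\le e_{II}(x)\qquad(0\le x\le k).
\end{equation}

For $x<z$ and $c\in[x,z]$, let $y(x,c,z)$ be the indicator vector of $[1,x]\cup(c,z]$. Consider the decision of $D$ on $H^{(z)}$, which is true in state $x$ and false in state $z$. At $c=x$ all verdicts are correct for state $z$, so $D$ rejects $H^{(z)}$ because $e_{II}(z)<1$. At $c=z$ all verdicts are correct for state $x$, so $D$ accepts it. Hence there is a $p=p(x,z)\in(x,z]$ such that $D$ rejects $H^{(z)}$ at $c=p-1$ and accepts it at $c=p$. In other words:
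\begin{itemize}
\item in state $x$, wrong verdicts on exactly $[p,z]$ cause a type~I error;
\item in state $z$, wrong verdicts on exactly $(x,p]$ cause a type~II error.
\end{itemize}

Let $U_x$ be a smallest set meeting all the intervals $[p(x,z),z]$, $z>x$, and let $V_z$ be a smallest set meeting all the intervals $(x,p(x,z)]$, $x<z$. For a finite family of intervals, the size of a smallest such set equals the largest number of disjoint members. (To see this classical fact, repeatedly select the interval that ends first, mark its right endpoint, and delete all intervals containing that point.) If $U_x\ne\varnothing$, take $|U_x|$ disjoint intervals from the first family. Make each one the set of wrong verdicts with probability $\min(\alpha/a,1/|U_x|)$, and let all verdicts be correct otherwise. This law satisfies \eqref{marg} in state $x$, so $e_I(x)\ge\min(|U_x|\alpha/a,1)$. Since $e_I(x)<1$, and by the same reasoning for $V_z$,
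\begin{equation}\label{UV}
|U_x|\,\alpha/a\le e_I(x),\qquad |V_z|\,\beta/b\le e_{II}(z).
\end{equation}
By construction,
\begin{equation}\label{interlace}
\text{for all $x<z$ there are $u\in U_x$ and $v\in V_z$ with }x<v\le u\le z.
\end{equation}

We now show by induction on $r-l$ that each $[l,r]$ carries a search tree with
\begin{equation}\label{induct}
L(x)\le|U_x\cap(x,r]|,\qquad R(x)\le|V_x\cap(l,x]|\qquad(l\le x\le r).
\end{equation}
This is trivial if $l=r$. If $l<r$, let $j$ be the largest element of $(l,r]$ such that
\begin{equation}\label{left}
U_x\cap[j,r]\ne\varnothing\quad\text{for all }x\in[l,j-1].
\end{equation}
Such an element exists, since $l+1$ qualifies by \eqref{interlace} for the pair $(l,r)$. We claim that
\begin{equation}\label{right}
V_z\cap(l,j]\ne\varnothing\quad\text{for all }z\in[j,r].
\end{equation}
If $j=r$, this again follows from the pair $(l,r)$. If $j<r$, maximality gives an $x\in[l,j]$ with $U_x\cap(j,r]=\varnothing$, and $x\ne j$ by \eqref{interlace} for the pair $(j,r)$. For $z\in[j,r]$, apply \eqref{interlace} to $(x,z)$. The element $u$ is at most $r$, hence at most $j$, and so $l<v\le j$. This proves \eqref{right}.

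Take $j$ as the root and attach the trees on $[l,j-1]$ and $[j,r]$ given by induction. A leaf $x<j$ gains one left step, and \eqref{left} supplies an element of $U_x\cap(x,r]$ not counted in the left subtree. A leaf $z\ge j$ gains one right step, and \eqref{right} supplies an element of $V_z\cap(l,z]$ not counted in the right subtree. Thus \eqref{induct} holds. Its case $[0,k]$, together with \eqref{UV}, gives \eqref{goal}.
\end{proof}

\begin{corollary}\label{cor:binom}
For $k$ nested hypotheses and any $\alpha,\beta\in(0,1)$, the pair $(a,b)$ is attainable if and only if
$$\binom{\fl a+\fl b}{\fl a}\ge k+1.$$
\end{corollary}

\begin{proof}
By \eqref{treebound} and \eqref{goal}, $(a,b)$ is attainable if and only if some search tree with $k+1$ leaves has $L\le\fl a$ and $R\le\fl b$. Let $N(A,B)$ be the largest number of leaves in a tree with $L\le A$ and $R\le B$. Then $N(A,0)=N(0,B)=1$, and splitting at the root gives $N(A,B)=N(A-1,B)+N(A,B-1)$. Hence $N(A,B)=\binom{A+B}{A}$. Every smaller positive number of leaves is reached by repeatedly deleting a pair of sibling leaves.
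\end{proof}

In particular, any $a<2$ forces the full Bonferroni divisor $b\ge k$. By Stirling's formula, the least common divisor $a=b$ is $\frac12\log_2k+O(\log\log k)$. The next result shows that at small error levels randomization cannot appreciably reduce the leading term. The kernel $1/(t-s)$ in its proof is a continuous form of the weights used for ordered search by \citet{Hoyer02}.

\begin{proposition}\label{prop:rand}
If $\alpha+\beta<1$ and a randomized rule for $k$ nested hypotheses is valid at $(a,b)$, then
$$a\log\frac{a+b}{a}+b\log\frac{a+b}{b}\ \ge\ \{1-\max(\alpha,\beta)\}\log(k+1).$$
\end{proposition}

\begin{proof}
Put $n=k+1$ and $q=a/(a+b)$. Place the measure $ds\,dt/(t-s)$ on the real pairs $0\le s<t<n$ with $\fl s<\fl t$. The part with $\fl t=z$ has mass $(z+1)\log(z+1)-z\log z$, so the total mass is $n\log n$. Let $\Lambda$ be the image of this measure under the map to the conflict $(x,y(x,c,z),z)$, where $x=\fl s$, $c=\fl{s+q(t-s)}$ and $z=\fl t$.

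For fixed $s$ and an integer $j>x$, the event $y_j=1$ requires $j-s\le t-s<(j-s)/q$. Integrating over $t$ gives at most $\log(1/q)$, so $c_I(\Lambda)\le n\log(1/q)$. For fixed $t$ and an integer $j\le z$, the event $y_j=0$ requires $t-j<t-s\le(t-j)/(1-q)$, so $c_{II}(\Lambda)\le n\log\{1/(1-q)\}$. Now apply Lemma~\ref{lem:conf}.
\end{proof}

\subsection{Closed families}\label{sec:closed}

Let $H_1,\ldots,H_m$ be elementary hypotheses with alternatives $G_1,\ldots,G_m$. For each nonempty $J\subseteq[m]=\{1,\ldots,m\}$ there is a test, with verdict $Y_J$, of
$$H_J=\bigcap_{i\in J}H_i\quad\text{against}\quad G_J=\bigcup_{i\in J}G_i.$$
Thus $k=2^m-1$. We describe a state by the disjoint sets $T,F\subseteq[m]$ of true and false elementary hypotheses. Then $H_J$ is true if $J\subseteq T$, and false if $J\cap F\ne\varnothing$. The answer depends strongly on whether an elementary hypothesis can be indifferent.

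\subsubsection{With indifference zones}\label{sec:ind}

Assume that every disjoint pair $(T,F)$ occurs, as it does for $H_i:\theta_i\le0$ and $G_i:\theta_i\ge\delta$ with $\theta\in\mathbb R^m$ and $\delta>0$. Let $b^*_m(a)$ be the infimum of those $b$ for which $(a,b)$ is attainable.

Given a family $\mJ$ of nonempty subsets of $[m]$, consider the following restriction of the closed test of \citet{Marcus76}.
\begin{enumerate}
\item Run the tests of $H_J$, $J\in\mJ$, until they stop.
\item Reject $H_i$ if $Y_J=1$ for every $J\in\mJ$ containing $i$, and accept it otherwise.
\item Reject an intersection $H_J$ if and only if some $H_i$ with $i\in J$ was rejected.
\end{enumerate}
A type~II error requires a false acceptance by a test in $\mJ$, so the type~II FWER is at most $|\mJ|\beta/b$. Say that $\mJ$ \emph{$a$-covers} $T$ if the members of $\mJ$ contained in $T$ can be given nonnegative weights, of total at most $a$, so that each $i\in T$ lies in members of total weight at least 1. In that case a type~I error requires wrong verdicts of total weight at least 1, and \eqref{markov} bounds the type~I FWER by $\alpha$. Consequently,
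\begin{equation}\label{cover}
\text{if $\mJ$ $a$-covers every $T\subseteq[m]$, the rule is valid at }(a,|\mJ|).
\end{equation}
The full closed test gives $(1,2^m-1)$. Splitting the hypotheses into $a$ equal groups and closing each group gives $b$ of about $a2^{m/a}$. This is not the optimal rate. Define
$$\kappa(a)=(a-1)^{a-1}/a^a,\qquad\kappa(1)=1.$$

\begin{theorem}\label{thm:ind}
If every disjoint pair $(T,F)$ occurs, then for all $m\ge1$, $a\ge1$ and $\alpha,\beta\in(0,1)$,
$$\frac{\{1+\kappa(a)\}^m}{2m^3}\ \le\ b^*_m(a)\ \le\ 324\,m^8\{1+\kappa(a)\}^m.$$
The upper bound is achieved by the rule above with a suitable family $\mJ$.
\end{theorem}

\begin{proof}
The derivative of $-\log\kappa(a)$ is $\int_{a-1}^adu/u\ge2/(2a-1)$. Hence $\kappa$ is decreasing and $1/\kappa(a)\ge2a-1$. We also use the usual entropy bounds on binomial coefficients, in the form
\begin{equation}\label{entropy}
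\frac{\kappa(t/\ell)^{-\ell}}{t+1}\le\binom t\ell\le\kappa(t/\ell)^{-\ell}\qquad(1\le\ell\le t).
\end{equation}
Below, $\kappa$ without an argument means $\kappa(a)$.

\emph{Lower bound.} For $m\le3$ the bound is at most 1, so let $m\ge4$. Given integers $0\le\ell<t\le m$, choose a uniform $t$-subset $T$ of $[m]$ and a uniform $i\in T$. Let $\Lambda$ be the law of the conflict with $\sigma=(T,\varnothing)$, $\sigma'=(\varnothing,\{i\})$, and
$$y_J=1\quad\Longleftrightarrow\quad i\in J\ \text{ and }\ (J\not\subseteq T\text{ or }|J|\le\ell).$$
Given $T$, a set $J\subseteq T$ has $y_J=1$ with probability at most $\ell/t$. Given $i$, a set $J\ni i$ has $y_J=0$ only if it has at least $\ell$ other elements and they all lie in $T$. Lemma~\ref{lem:conf} therefore gives
\begin{equation}\label{indlow}
1\le\frac{a\ell}{t}+b\binom{t-1}{\ell}\Big/\binom{m-1}{\ell}.
\end{equation}
Take $\ell=\fl{m\kappa/(1+\kappa)}$. This is a mode of the binomial distribution with parameters $m-1$ and $\kappa/(1+\kappa)$, so $\binom{m-1}{\ell}\kappa^\ell\ge(1+\kappa)^{m-1}/m$. Take $t=\fl{a\ell}+2$. Since $1/\kappa\ge2a-1$, we have $a\ell\le m/2$ and hence $t\le m$. Moreover $1-a\ell/t\ge1/m$, and
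$$\binom{t-1}{\ell}\le m\binom{t-2}{\ell}\le m\kappa^{-\ell}$$
by \eqref{entropy} and $t-2\le a\ell$, the case $\ell=0$ being trivial. Substitution in \eqref{indlow} gives $b\ge(1+\kappa)^{m-1}/m^3$, and $1+\kappa\le2$.

\emph{Upper bound.} For each $t\in[m]$ we construct a family $\mJ_t$ that $a$-covers every $t$-set. Put
$$\ell_0=\fl{t/a},\qquad\ell=\min(t,\ell_0+2),\qquad N=\binom{t-1}{\ell-1},\qquad\mu=81m^3.$$
If $N\le\mu$, let $\mJ_t$ consist of all $\ell$-sets. Weight $1/N$ on each $\ell$-subset of $T$ gives a cover of total weight $t/\ell\le a$.

If $N>\mu$, then $\ell<t$, so $\ell=\ell_0+2\ge t/a+1$. Include each $\ell$-set in $\mJ_t$ independently with probability $\mu/N$, and put $\epsilon=1/(3m)$. For a $t$-set $T$ and $i\in T$, the number of included $J$ with $i\in J\subseteq T$ is binomial with mean $\mu$. By Chernoff's bound, it differs from $\mu$ by more than $\epsilon\mu$ with probability at most $2e^{-\epsilon^2\mu/3}=2e^{-3m}$. There are at most $m2^m$ pairs $(T,i)$, and $2m2^me^{-3m}<1/2$. By Markov's inequality there is thus an outcome in which all these numbers are within $\epsilon\mu$ of $\mu$ and
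\begin{equation}\label{size}
|\mJ_t|\le\frac{2\mu}{N}\binom m\ell.
\end{equation}
Give weight $1/\{(1-\epsilon)\mu\}$ to each member contained in $T$. There are at most $t(1+\epsilon)\mu/\ell$ of them, so this is a cover of total weight at most
$$\frac t\ell\cdot\frac{1+\epsilon}{1-\epsilon}\le\frac{a}{1+a/t}\Big(1+\frac1m\Big)\le a.$$

The bound \eqref{size} holds in both cases. Using \eqref{entropy} and $t\ge a\ell_0$,
$$\frac1N\binom m\ell=\frac t\ell\cdot\frac{\binom m\ell}{\binom t\ell}\le m^3\,\frac{\binom m{\ell_0}}{\binom t{\ell_0}}\le m^3(m+1)\binom m{\ell_0}\kappa^{\ell_0}\le2m^4(1+\kappa)^m.$$
Hence $\mJ=\bigcup_t\mJ_t$ has at most $324m^8(1+\kappa)^m$ members, and \eqref{cover} completes the proof.
\end{proof}

Since $1/(ea)\le\kappa(a)\le1/a$, a type~II divisor polynomial in $m$ is possible exactly when $a$ is at least of order $m/\log m$. The theorem also answers a question about type~I errors alone. Whenever the restricted closed test controls the type~I FWER, it is valid with $b=|\mJ|$. So $\{1+\kappa(a)\}^m$ is, up to polynomial factors, the fewest intersection tests of level $\alpha/a$ with which a restricted closed test can do so under arbitrary dependence.

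\subsubsection{Without indifference zones}\label{sec:exh}

Now assume that the states are exactly the pairs $(T,[m]\setminus T)$, $T\subseteq[m]$, as when each $\theta_i$ takes one of two values. We identify a state with $T$, and write $b^\circ_m(a)$ for the infimum of those $b$ for which $(a,b)$ is attainable. Every verdict now comes with an error bound, so the type~II bounds can help to control the type~I FWER.

The rule we use is a minimum distance decoder. It is specified by weights $w_T(J)\ge0$, one system for each state $T$.
\begin{enumerate}
\item Run all the tests until they stop, and for each $T$ compute the weight of the verdicts that contradict it,
$$S_T(Y)=\sum_{\varnothing\ne J\subseteq T}w_T(J)\,Y_J+\sum_{J\not\subseteq T}w_T(J)\,(1-Y_J).$$
\item Let $\widehat T$ minimize $S_T(Y)$, with ties broken in a fixed way. Accept $H_J$ if and only if $J\subseteq\widehat T$.
\end{enumerate}
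The weights will come from random subsets of $T$ at geometrically spaced densities, a device familiar from probabilistic counting \citep{Flajolet85}. Each density uses up about one unit of $a$, which explains the integer part in the next result.

\begin{theorem}\label{thm:exh}
Suppose that the states are the pairs $(T,[m]\setminus T)$, $T\subseteq[m]$. Fix $a\ge1$ and $0<\alpha\le\beta<1$, and let $s=\fl a$. There are constants $c,C>0$, depending only on $a,\alpha,\beta$, such that for all large $m$,
$$c\,m^{1/s}\ \le\ \log b^\circ_m(a)\ \le\ C\,m^{1/s}(\log m)^2.$$
The lower bound does not require $\alpha\le\beta$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} For $s=1$ use the full closed test. For $s\ge2$ it suffices to treat $a=s$, because increasing $a$ preserves validity. Put
$$r=m^{1/s},\quad\lambda=2\log m,\quad\eta=m^{-2},\quad K=\lceil6\lambda r\rceil,\quad q_i=\lambda/r^i\quad(1\le i\le s-1).$$
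Let $m$ be so large that $q_1\le1/2$ and $16s\eta\le q_1$; in particular $\eta\le1/12$. Let $\pi_{T,i}$ be the law of the random subset of $T$ that contains each element independently with probability $q_i$. Define
$$w_T(J)=\begin{cases}
(1-q_1/2)\,\ind\{J=T\}+(1+4\eta)\sum_{i}\pi_{T,i}(J),&\varnothing\ne J\subseteq T,\\[2pt]
\ind\{|T\setminus J|\le r\}+\eta^{-1}e^{2\lambda r}\sum_{i}\pi_{T,i}(J\cap T),&1\le|J\setminus T|\le K,\\[2pt]
0,&\text{otherwise.}
\end{cases}$$
In state $T$ the true hypotheses have total weight at most
$$1-q_1/2+(s-1)(1+4\eta)\le s-q_1/4.$$
The false ones have total weight at most
$$W=(m+1)^K\big\{(m+1)^r+s\eta^{-1}e^{2\lambda r}\big\}=\exp\{O(r(\log m)^2)\}.$$

We claim that
\begin{equation}\label{sep}
\max\{S_T(y),S_{T'}(y)\}\ge1\quad\text{for all $y$ and all }T\ne T'.
\end{equation}
By symmetry assume that $d=|T\setminus T'|\ge|T'\setminus T|$, so that $d\ge1$. Suppose that $S_{T'}(y)<1$. Let $i$ be the least index in $\{1,\ldots,s-1\}$ with $d\le r^{i+1}$. It exists because $d\le m=r^s$, and it satisfies $q_id\le\lambda r$. Let
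$$\mK=\{J\subseteq T:1\le|J\setminus T'|\le K\}.$$
These sets index hypotheses that are true in $T$ and false in $T'$. For $J\in\mK$,
\begin{align*}
\pi_{T,i}(J)&\le\pi_{T\cap T',i}(J\cap T')=(1-q_i)^{-|T'\setminus T|}\,\pi_{T',i}(J\cap T')\\
&\le e^{2\lambda r}\,\pi_{T',i}(J\cap T')\le\eta\,w_{T'}(J),
\end{align*}
so $\pi_{T,i}\{J\in\mK:y_J=0\}\le\eta S_{T'}(y)<\eta$. Under $\pi_{T,i}$, the size $|J\setminus T'|$ is binomial with parameters $d$ and $q_i$, and it exceeds $K$ with probability at most $(q_id)^K/K!\le(e/6)^K\le\eta$. Therefore
\begin{equation}\label{rej}
\pi_{T,i}\{J\in\mK:y_J=1\}\ge1-(1-q_i)^d-2\eta.
\end{equation}
If $d>r$, then $d>r^i$ by the choice of $i$, so $(1-q_i)^d\le e^{-\lambda}=\eta$. Now \eqref{rej} gives $S_T(y)\ge(1+4\eta)(1-3\eta)\ge1$. If $d\le r$, then $i=1$ and $w_{T'}(T)\ge1$, so $S_{T'}(y)<1$ forces $y_T=1$. In this case \eqref{rej} gives $S_T(y)\ge(1-q_1/2)+(q_1-2\eta)\ge1$. This proves \eqref{sep}.

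By \eqref{sep}, $\widehat T\ne T$ implies $S_T(Y)\ge1$. So by \eqref{markov}, the probability of any error in state $T$ is at most $\alpha\{1-q_1/(4s)\}+\beta W/b$. For $b=4s\beta W/(\alpha q_1)$ this equals $\alpha$, which is at most $\beta$. The rule is therefore valid, and $\log b=O(r(\log m)^2)$.

\emph{Lower bound.} Since $a<s+1$, we can fix an integer $M\ge2$ with
$$\gamma=s+1-a(1+s/M)>0.$$
For this part put $r=\fl{(m/8)^{1/s}/(2M)}$, and let $m$ be so large that $r\ge2M$. Put $t=\fl{m/2}$ and $d_i=(2Mr)^i$ for $0\le i\le s$, so that $d_i\le m/8$. Choose a uniform $t$-subset $T$ of $[m]$ and a uniform $d_i$-subset $E$ of $T$. Let $\Lambda_i$ be the law of the conflict $(T,y,T')$, where $T'=T\setminus E$ and
$$y_J=1\quad\Longleftrightarrow\quad J\not\subseteq T\ \text{ or }\ 1\le|J\cap E|\le r.$$
Set $\Lambda=\Lambda_0+\cdots+\Lambda_s$, which has mass $s+1$.

Fix $T$ and a nonempty $J\subseteq T$, and let $p_i$ be the conditional probability under $\Lambda_i$ that $y_J=1$. The count $|J\cap E|$ is hypergeometric, with mean $\mu_i=d_i|J|/t$ and variance at most $\mu_i$. If $\mu_i\le1/M$, Markov's inequality gives $p_i\le1/M$. If $\mu_i\ge2r$, Chebyshev's inequality gives $p_i\le4/\mu_i\le1/M$. Successive $\mu_i$ have ratio $2Mr$, so at most one of them lies strictly between $1/M$ and $2r$. Hence $\sum_ip_i\le1+s/M$. As $T$ has the same law under every $\Lambda_i$, it follows that $c_I(\Lambda)\le1+s/M$.

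Under $\Lambda_i$ and given $T'$, the set $E$ is a uniform $d_i$-subset of $[m]\setminus T'$, which has at least $m/2$ elements. For $J\not\subseteq T'$, the event $y_J=0$ requires $|J\setminus T'|>r$ and $J\setminus T'\subseteq E$. Its probability is therefore at most $(2d_i/m)^r\le4^{-r}$. Hence $c_{II}(\Lambda)\le(s+1)4^{-r}$, and Lemma~\ref{lem:conf} gives $b\ge\gamma4^r/(s+1)$.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{The maximum safe dose}

In the problem of \citet{Tamhane01}, also considered by \citet{BS16}, $H^{(j)}$ states that dose $j$ is unsafe. Let $G^{(j)}$ state that it is safe by a specified margin. If safety does not increase with dose, the hypotheses are nested as in Section~\ref{sec:nest}. Dependence caused by a shared control group is allowed.

With five doses, run every test at levels $\alpha/2$ and $\beta/2$, and begin with dose~3.
\begin{itemize}
\item If dose~3 is declared unsafe, test dose~1, and then dose~2 if dose~1 is declared safe.
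\item If dose~3 is declared safe, test dose~5, and then dose~4 if dose~5 is declared unsafe.
\end{itemize}
The leaves $0,\ldots,5$ have $(L,R)=(2,0)$, $(2,1)$, $(1,2)$, $(2,1)$, $(1,2)$, $(0,2)$, so both FWERs are controlled by \eqref{treebound}. Testing the doses in order would need the levels $\alpha$ and $\beta/5$. By Corollary~\ref{cor:binom}, no rule can handle a sixth dose at levels $\alpha/2$ and $\beta/2$. Table~\ref{tab:nest} gives further values.

\begin{table}[htbp]
\caption{The largest number of nested hypotheses for which $(a,b)$ is attainable.}\label{tab:nest}
\begin{center}
\begin{tabular}{|c|ccccc|}
\hline
&$b=1$&$b=2$&$b=3$&$b=4$&$b=5$\\
\hline
$a=1$&1&2&3&4&5\\
$a=2$&2&5&9&14&20\\
$a=3$&3&9&19&34&55\\
$a=4$&4&14&34&69&125\\
\hline
\end{tabular}
\end{center}
\end{table}

\subsection{Closed testing at a reduced local level}

Table~\ref{tab:closed} compares the growth of the type~II divisor under splitting into $a$ groups with the optimal rates of Theorems~\ref{thm:ind} and~\ref{thm:exh}. These are statements about large $m$. We have not tried to make the constructions efficient for a small number of endpoints.

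\begin{table}[htbp]
\caption{Growth of the type~II divisor in a closed family. Polynomial factors are omitted, bases are rounded, and the last column assumes $\alpha\le\beta$.}\label{tab:closed}
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
$a$&Splitting&Optimal, with indifference&Optimal, without\\
\hline
1&$2^m$&$2^m$&$\exp(m^{1+o(1)})$\\
2&$1.414^m$&$1.250^m$&$\exp(m^{1/2+o(1)})$\\
3&$1.260^m$&$1.148^m$&$\exp(m^{1/3+o(1)})$\\
4&$1.189^m$&$1.105^m$&$\exp(m^{1/4+o(1)})$\\
\hline
\end{tabular}
\end{center}
\end{table}

\section{Discussion}\label{sec:disc}

Nested and closed families look alike when only the type~I FWER is controlled, since neither needs a correction. They separate once the type~II FWER is added. For nested hypotheses both corrections can be logarithmic, and search trees are optimal. For closed families a bounded type~I correction forces a superpolynomial type~II correction, whose size depends on whether there are indifference zones.

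The lower bounds describe what follows from the marginal guarantees \eqref{marg} alone. They are not lower bounds on sample size in a given parametric model. Smaller corrections may be possible if the streams are independent, if their likelihoods are known, or if the intersection tests are built from the elementary ones.

It also matters that each test ends when it gives its verdict. Suppose instead that each nested hypothesis has a level-$\alpha$ test of $H^{(j)}$ and a level-$\beta$ test of $G^{(j)}$, both of power one, and that either may continue after the other has stopped. One can then reject upward from $H^{(1)}$ and accept downward from $H^{(k)}$ until the two fronts meet. A type~I error requires a wrong verdict on the first true hypothesis, and a type~II error requires one on the last false hypothesis, so no correction is needed. This procedure terminates with probability one when no hypothesis is indifferent. The argument is unavailable for truncated tests, or for tests whose error bounds rely on a binding opposite boundary.

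Two questions remain open. We do not know whether every randomized rule for nested hypotheses is matched by a random choice of search tree, which would be the full analogue of Theorem~\ref{thm:tree}. Nor have we determined the logarithmic factor in Theorem~\ref{thm:exh}, or whether its upper bound persists when $\beta<\alpha$.

\end{document}
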